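\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Sum the Probabilities to Stop on the $m$th Largest Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability of stopping on the $m$th largest of $n$ independent random variables with known continuous distributions. Put $v=m(n+1-m)/(n+1)$. We prove that, as $v\to\infty$, the optimal winning probability in the worst case is
\[
\frac{1}{\sqrt{2\pi v}}\Big(1-\Big(\frac18+o(1)\Big)\frac{\log^2 v}{v}\Big).
\]
A rule based on sums of exceedance probabilities attains both terms. With $n$ unrestricted, the worst case is asymptotic, as $m\to\infty$, to the constant $m^me^{-m}/m!$ of the $m$th last success problem. Yet it is strictly smaller for every $m\ge2$. If the variables arrive in uniformly random order, the worst case rises to $(\gamma+o(1))v^{-1/3}$ as $v\to\infty$, where $\gamma\approx0.36$ is defined by a differential equation. Relative ranks suffice to attain this value, and observing the values of an i.i.d.\ sample gives no gain to first order. In particular, we obtain the asymptotic value of the secretary problem for the $m$th best candidate, with $m$ large, and for the median candidate.
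\end{abstract}

\section{Introduction}

The odds theorem of Bruss \cite{Bruss00} solves the problem of stopping on the last success in independent Bernoulli trials. Its value is at least $e^{-1}$ when the odds sum to at least one \cite{Bruss03}. Bruss and Paindaveine \cite{BP} found the optimal rule for the $m$th last success. There the role of $e^{-1}$ passes to
\[
b_m=\frac{m^m}{m!}e^{-m};
\]
see Matsui and Ano \cite{MA} for lower bounds. Derbazi \cite{Derbazi}, building on Darroch \cite{Darroch} and Samuels \cite{Samuels}, showed that under a mild monotonicity condition little is lost by placing the threshold where the remaining success probabilities sum to $m$.

The $m$th last success is the $m$th largest term of a sequence in which later successes carry larger values. This suggests asking how well one can select the $m$th largest term of an \emph{arbitrary} independent sequence. For $m=1$, Allaart and Islas \cite{AI} proved that Bernoulli trials are the worst case, so the answer is again $e^{-1}$; see also \cite{EHLM}. Hill and Kennedy \cite{HK} had earlier given a universal bound for rewards that are monotone in the rank. The reward for rank exactly $m\ge2$ is not monotone, since a value can be too large as well as too small, and these results do not apply.

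The same question has a long history for random arrival order. For $m=1$, the limiting value is $e^{-1}$ when only relative ranks are seen. It is $0.5801\ldots$ for i.i.d.\ observations with a known law \cite{GM}, which Nuti \cite{Nuti} proved to be the worst independent case. For relative ranks, the second best candidate was treated by Rose \cite{Rose1} and Vanderbei \cite{Vanderbei}, and the $m$th best by Szajowski \cite{Szajowski} and by Lin, Hsiau and Yao \cite{LHY}. The last authors solved the case $m=3$ and proved monotonicity properties of the value. Rose \cite{Rose2} showed that the probability of selecting the median tends to zero, and Goldenshluger, Malinovsky and Zeevi \cite{GMZ} tabulated it. To our knowledge, the rate of decay has not been determined, either for the median or for large $m$.

We answer both questions asymptotically in the whole range where $m$ and $n-m$ tend to infinity. The natural parameter is
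\[
v=\frac{m(n+1-m)}{n+1}.
\]
For a fixed order and known continuous distributions, our strategy has two steps.
\begin{enumerate}
\item Give each observed value $x$ the score $\sum_{j=1}^n\Pp(X_j>x)$.
\item Stop at the first score within $\frac12\log v$ of $m$.
\end{enumerate}
A randomised variant covers nearly deterministic sequences. The strategy wins with probability at least
\[
\frac1{\sqrt{2\pi v}}\Big(1-\frac{\log^2v+O(\log v)}{8v}\Big).
\]
We prove that no strategy has a better guarantee as $v\to\infty$, even in the constant $1/8$. Thus Bernoulli trials remain the worst case to first order, but the logarithmic correction separates them from general sequences. In fact, $b_m$ fails to be a universal lower bound for every $m\ge2$.

Random order changes the exponent. The worst-case value becomes $(\gamma+o(1))v^{-1/3}$, with $\gamma$ given by equation \eqref{ode}. In contrast with $m=1$, the relative-rank problem and the i.i.d.\ full-information problem have the same asymptotic value.

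Section 2 formulates the problem, compares it with Bernoulli trials, and proves a local estimate. Section 3 analyses the new strategy and constructs sequences that match its guarantee. Section 4 treats random order, and Section 5 compares the asymptotics with computed values.

\section{The Analytical method}

Let $X_1,\ldots,X_n$ be independent with known continuous distribution functions, and let $1\le m\le n$. Write $\F_i=\sigma(X_1,\ldots,X_i)$ and $R_i=\#\{j:X_j\ge X_i\}$. Stopping rules may be randomised, and failing to stop is a loss. Define
\[
V_m(X)=\sup_\tau\Pp(R_\tau=m),\qquad c_{m,n}=\inf_XV_m(X),\qquad c_m=\inf_{n\ge m}c_{m,n}.
\]
We call $Z_i=\Pp(R_i=m\mid\F_i)$ the \emph{payoff} at time $i$. The winning probability of a rule is its expected payoff.

Note that $\frac12\min(m,n+1-m)\le v\le\min(m,n+1-m)$. All statements made as $v\to\infty$ are uniform over the pairs $(m,n)$. Throughout, $\xi_1,\xi_2,\ldots$ are auxiliary independent variables, uniform on $(0,1)$.

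\begin{thm}[Allaart and Islas \cite{AI}]
For every $n$, $c_{1,n}=(1-1/n)^{n-1}$. Consequently $c_1=b_1$.
\end{thm}

Our first result shows that this equality is peculiar to $m=1$.

\begin{thm}\label{strict}
For every $m\ge2$, $c_m<b_m$.
\end{thm}

\begin{proof}
Write $\pi_k(x)=e^{-x}x^k/k!$, so that $\pi_k'=\pi_{k-1}-\pi_k$ for $k\ge1$ and $\pi_{m-1}(m)=\pi_m(m)=b_m$.

Let $N$ be even. Begin with $m$ variables uniform on $(0,1)$. Follow them by $(m+1)N$ trials with success probability $1/N$. Trial $j$ has value $2j+\xi_j$ on success and $-\xi_j$ on failure. Just before the last $N$ trials, insert an extra variable. It succeeds with probability $\varepsilon$, and then lies below the success values of the last $N/2$ trials and above those of all other trials. Otherwise it is negative. Negative values never win, because the $m$ initial variables exceed them.

Let $x$ be the sum of the success probabilities of the ordinary trials still to come. As $N\to\infty$, the payoff of an ordinary success converges uniformly to
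\[
g(x)=\begin{cases}
(1-\varepsilon)\pi_{m-1}(x)+\varepsilon\pi_{m-2}(x),& x\ge1,\\
\pi_{m-2}(x),&\frac12\le x<1\text{ and the extra variable succeeded},\\
\pi_{m-1}(x),&\text{otherwise}.
\end{cases}
\]
On each stretch of ordinary trials, backward induction is an Euler scheme for $V'=(g-V)^+$. The right side is Lipschitz in $V$, so the optimal values converge to the solution. We compute these limits, starting from $V(0)=0$.

If the extra variable fails, the value at $x=1$ is $\pi_m(1)$. If it succeeds, stopping on it gives $\pi_{m-1}(\frac12)$. Continuing gives $V(1)$, where
\[
V(x)=\pi_{m-1}(x)-\big(\pi_{m-1}(\tfrac12)-\pi_m(\tfrac12)\big)e^{1/2-x},\qquad \tfrac12\le x\le1.
\]
Here we used that $\pi_{m-1}$ increases on $[0,1]$, which needs $m\ge2$. Both options give less than $\pi_{m-1}(1)$. Write their maximum as $\pi_{m-1}(1)-\kappa$, where $\kappa>0$ does not depend on $\varepsilon$.

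On $[1,m+1]$ consider
\[
f(x)=(1-\varepsilon)\pi_m(x)+\varepsilon\pi_{m-1}(x)-\varepsilon\kappa e^{1-x}.
\]
Then $f'=g-f$, and $f(1)$ is the value just before the extra variable. The only critical point of $\pi_m$ on this interval is a nondegenerate maximum at $m$. For small $\varepsilon$, therefore, $f$ increases up to a point $x_\varepsilon=m+O(\varepsilon)$ and then decreases. Beyond that point $g=f+f'\le f(x_\varepsilon)$. Hence the value after the initial variables is
\[
f(x_\varepsilon)=b_m-\varepsilon\kappa e^{1-m}+O(\varepsilon^2)<b_m.
\]
Finally, an initial variable has limiting payoff at most $\max_{k\le m-1}\pi_k(m+1)=\pi_{m-1}(m+1)<b_m$. Fixing a small $\varepsilon$ and then a large $N$ proves the theorem.
\end{proof}

The remaining proofs use a standard type of local estimate for the Poisson-binomial distribution. We include a proof because we need the error to be of order $\sigma^{-2}$ near the mean.

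\begin{lemma}\label{local}
Let $S$ be a sum of independent Bernoulli variables with variance $\sigma^2\ge1$. Let $k$ be an integer and $d=|k-\E S|$. Then $\Pp(S=k)\le1/\sigma$ and, for an absolute constant $C_0$,
\[
\Big|\sigma\sqrt{2\pi}\,\Pp(S=k)-e^{-d^2/(2\sigma^2)}\Big|\le C_0\,\frac{1+d}{\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $p_j$ be the success probabilities, and let $f$ be the characteristic function of $S-\E S$. For $|t|\le\pi$,
\[
|f(t)|=\prod_j\big(1-4p_j(1-p_j)\sin^2(t/2)\big)^{1/2}\le e^{-2\sigma^2t^2/\pi^2}.
\]
The first claim follows from the inversion formula
\[
\Pp(S=k)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big(f(t)e^{-\mathrm{i}t(k-\E S)}\big)\,dt.
\]
For $|t|\le1$, the product formula gives $\log|f(t)|=-\sigma^2t^2/2+O(\sigma^2t^4)$. On this range the third derivative of $\log(1-p+pe^{\mathrm{i}t})$ is $O(p(1-p))$, so $f(t)$ has argument $\theta=O(\sigma^2|t|^3)$. Since $|\cos(\theta\pm td)-\cos(td)|\le\theta^2+|\theta t|d$, the integrand differs from $e^{-\sigma^2t^2/2}\cos(td)$ by
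\[
O\big((1+d)\sigma^2t^4+\sigma^4t^6\big)\,e^{-2\sigma^2t^2/\pi^2}.
\]
This integrates to $O((1+d)\sigma^{-3})$. The range $|t|>1$ contributes $O(\sigma^{-3})$ both to the inversion integral and to the Gaussian integral over $\mathbb R$. The Gaussian integral equals $\sqrt{2\pi}\,\sigma^{-1}e^{-d^2/(2\sigma^2)}$, which gives the second claim.
\end{proof}

\section{The Probabilistic method}

Define the sum of probabilities and the \emph{scores} by
\[
\mu(x)=\sum_{j=1}^n\Pp(X_j>x),\qquad Y_i=\mu(X_i).
\]
If $I$ is an independent uniform index, then $\mu/n$ is the survival function of $X_I$, so $Y_I$ is uniform on $[0,n]$. Thus
\begin{equation}\label{uniform}
\sum_{j=1}^n\Pp(Y_j\in J)=|J|\qquad\text{for every interval }J\subseteq[0,n].
\end{equation}
In particular, the scores are almost surely distinct, and our target is the $m$th smallest score.

Put $p_j(y)=\Pp(Y_j\le y)$. For $0\le y\le n$, the number $N(y)$ of scores not exceeding $y$ has mean $y$ and variance
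\[
\sigma^2(y)=\sum_jp_j(y)(1-p_j(y)).
\]
By \eqref{uniform}, $|\sigma^2(y)-\sigma^2(y')|\le|y-y'|$. In this section $\sigma^2$ stands for $\sigma^2(m)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{variance}
\sigma^2\le\frac{m(n-m)}n\le\min(v,\,m,\,n-m).
\end{equation}

We first give a crude rule, which is effective when $\sigma$ is small.

\begin{lemma}\label{crude}
Let $h=4\sigma+16$, and choose $K$ uniformly from $\{1,\ldots,\lfloor8h\rfloor\}$. The rule that stops on the $K$th score to arrive in $[m-h,m+h]$ wins with probability at least $1/(64(\sigma+4))$.
\end{lemma}

\begin{proof}
If the target lies outside the interval, then $N(m-h)\ge m$ or $N(m+h)<m$. Each event is impossible if its endpoint lies outside $[0,n]$. Otherwise Chebyshev's inequality bounds its probability by $(\sigma^2+h)/h^2\le1/8$. By \eqref{uniform} and Markov's inequality, the interval contains more than $8h$ scores with probability at most $1/4$. So with probability at least $1/2$, one of the possible values of $K$ selects the target. The winning probability is at least $1/(16h)$.
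\end{proof}

\begin{thm}[Sum the Probabilities for the $m$th Largest Value]\label{rule}
There are absolute constants $C$ and $w_0$ with the following property. Let $X_1,\ldots,X_n$ be independent with known continuous distributions, let $w\ge\max(\sigma^2,w_0)$, and put $\ell=\log w$. If $\sigma^2\ge\ell^3$, set
\[
\tau=\min\{i:|Y_i-m|\le\ell/2\}.
\]
Otherwise let $\tau$ be the rule of Lemma \ref{crude}. Then
\[
\Pp(R_\tau=m)\ge\frac1{\sqrt{2\pi w}}\Big(1-\frac{\ell^2}{8w}-\frac{C\ell}{w}\Big).
\]
\end{thm}

\begin{proof}
If $\sigma^2<\ell^3$, Lemma \ref{crude} gives more than $(2\pi w)^{-1/2}$ for large $w$.

Suppose that $\sigma^2\ge\ell^3$. By \eqref{variance}, the interval $J=[m-\ell/2,m+\ell/2]$ lies in $[0,n]$. Put $q_j=\Pp(Y_j\in J)$ and $Q_i=\sum_{j<i}q_j$. The $q_j$ sum to $\ell$, and $\Pp(\tau\ge i)\le e^{-Q_i}$. Consequently
\begin{equation}\label{tails}
\Pp(\tau>n)\le1/w,\qquad \Pp(\tau\le n,\ Q_\tau>x)\le e^{-x}\quad(x\ge0).
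\end{equation}

Condition on $\tau=i$ and $Y_i=y\in J$. The other scores remain independent, with $Y_j$ conditioned to avoid $J$ for $j<i$. This conditioning changes $\Pp(Y_j\le y)$ by at most $q_j$. Thus $R_i-1$ is Poisson-binomial. Its variance $s$, and the distance $d$ from its mean to $m-1$, satisfy
\[
d\le\ell/2+1+Q_i,\qquad |s-\sigma^2|\le\ell/2+1+Q_i\le2\ell.
\]
By Lemma \ref{local}, the conditional winning probability is at least
\[
\frac1{\sqrt{2\pi s}}\Big(1-\frac Bs\Big),\qquad B=\frac{d^2}2+C_0(1+d)=O(\ell^2).
\]
For fixed $B$, this expression decreases in $s$ on $[3B,\infty)$. For large $w$ we have $3B\le\ell^3-2\ell\le s\le w+2\ell$. Replacing $s$ by $w+2\ell$ gives the lower bound $(2\pi w)^{-1/2}(1-(B+\ell)/w)$.

By \eqref{tails}, $\E[B;\tau\le n]\le\ell^2/8+O(\ell)$. Averaging, and using \eqref{tails} for the probability of not stopping, finishes the proof.
\end{proof}

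We now show that the logarithmic loss cannot be avoided. The construction starts from a sequence that spreads outwards, like the V-sequences of \cite{AI}. We add occasional chances to observe a central value. They are spaced so that the risk of waiting for one outweighs its advantage.

\begin{thm}\label{main}
As $v\to\infty$,
\[
c_{m,n}=\frac1{\sqrt{2\pi v}}\Big(1-\Big(\frac18+o(1)\Big)\frac{\log^2v}{v}\Big).
\]
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{rule} with $w=v$. For the upper bound, fix $0<\eta<1/4$. Constants below may depend on $\eta$, and $v$ is large.

\smallskip\noindent\emph{The sequence.} Set
\[
\ell=\log v,\qquad k=\Big\lfloor\frac{(1-2\eta)\ell}{\eta}\Big\rfloor,\qquad \rho=\frac{k\eta}2,\qquad p=\frac{m-\rho}{n-k}\in(0,1).
\]
We designate $k$ indices as \emph{inner} and the other $n-k$ as \emph{outer}.
\begin{itemize}
\item At an outer index, $X_i=i+\xi_i$ with probability $p$, and $X_i=-(i+\xi_i)$ otherwise.
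\item At an inner index, $X_i=\xi_i$ with probability $\eta$, and $X_i=-(i+\xi_i)$ otherwise.
\end{itemize}
Values in $(0,1)$ are called \emph{central}. The function $xy/(x+y)$ is $1$-Lipschitz in each positive variable, so
\[
v_0:=(n-k)p(1-p)=v+O(\ell).
\]

Let $n_i$ be the number of outer indices up to $i$, and let $L_i=p(1-p)n_i$. Put
\[
\lambda=1+\eta+2\eta^2,\qquad a_j=\ell^4\lambda^j\quad(0\le j\le k).
\]
Then $\lambda(1-\eta)>1$ and $a_k\le\ell^4v^{1-4\eta^2}=o(v)$. For $1\le j\le k$, place the $j$th inner index $t_j$ immediately after the first outer index at which $L_i\ge\sqrt{a_j}$. Let $t_0$ be the first index at which $L_i\ge\sqrt{a_0}$. For large $v$ these indices exist and are distinct, and
\[
\sqrt{a_j}\le L_{t_j}\le\sqrt{a_j}+1.
\]
In the rest of the proof, all payoffs and values are multiplied by $\sqrt{2\pi v}$.

\smallskip\noindent\emph{Noncentral values.} If $X_i>1$, then $R_i$ is one plus the number of later values above $1$. Its conditional mean is $m-\rho+1-pn_i$.

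If $X_i<0$, then $R_i$ is $i$ plus the number of later positive values. Its conditional mean is
\[
m+\rho+(1-p)n_i+(1-\eta)(i-n_i).
\]
In both cases $R_i$ is a shifted Poisson-binomial variable. Its variance $s$, and the distance $d$ from its mean to $m$, satisfy
\begin{equation}\label{distance}
d\ge\rho-1+L_i,\qquad s=v_0-L_i+O(\ell)=v+O(d).
\end{equation}

If $d>v^{2/3}$, Bernstein's inequality bounds the payoff by $2\sqrt{2\pi v}\,e^{-d^2/(2s+d)}=o(1)$, because $s\le2v$. If $d\le v^{2/3}$, Lemma \ref{local} bounds it by
\[
\omega(d)=e^{-d^2/(2v)}+C_1d/v.
\]
The function $\omega$ decreases on $[2C_1,\sqrt v]$ and is below $0.7$ on $[\sqrt v,v^{2/3}]$. So, uniformly for $\rho-1\le D\le\sqrt{a_k}$, a noncentral value with $d\ge D$ has payoff at most
\[
\omega(D)=1-(1+o(1))\frac{D^2}{2v}.
\]
By \eqref{distance}, every noncentral value has payoff at most $\omega(\rho-1)$. Those observed at times $i\ge t_j$ have payoff at most
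\[
u_j:=1-\frac{a_j}{3v}.
\]

\smallskip\noindent\emph{Central values.} Suppose that $X_{t_j}$ is central, and condition also on all later inner variables. Its rank is then a constant plus a binomial variable of variance $v_0-L_{t_j}$. A binomial mode lies within one of the mean. By Lemma \ref{local}, the payoff is at most $1+C_2\sqrt{a_j}/v$.

\smallskip\noindent\emph{Backward induction.} We claim that the optimal value after passing $t_j$ is at most $u_j$, whatever the history. This holds for $j=k$, since only noncentral values remain. If it holds for $j+1$, then the optimal value just before observing $X_{t_{j+1}}$ is at most
\[
\eta\Big(1+\frac{C_2\sqrt{a_{j+1}}}v\Big)+(1-\eta)u_{j+1}
\le1-\frac{\lambda a_j}{3v}\Big(1-\eta-\frac{3C_2\eta}{\ell^2}\Big)\le u_j.
\]
The last step uses $\lambda(1-\eta)>1$. All payoffs strictly between $t_j$ and $t_{j+1}$ are also at most $u_j$, so the claim follows.

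Up to time $t_0$ there are only noncentral values. Therefore
\[
\sqrt{2\pi v}\,V_m(X)\le\max\{\omega(\rho-1),u_0\}
=1-\Big(\frac{(1-2\eta)^2}8+o(1)\Big)\frac{\ell^2}v.
\]
As $\eta$ can be arbitrarily small, the theorem is proved.
\end{proof}

\begin{cor}
As $m\to\infty$,
\[
c_m=\frac{m^m}{m!}e^{-m}\Big(1-\Big(\frac18+o(1)\Big)\frac{\log^2m}m\Big).
\]
\end{cor}

\begin{proof}
By \eqref{variance}, Theorem \ref{rule} applies with $w=m$ for every $n\ge m$. For the upper bound, use Theorem \ref{main} with $n=m^2$, where $v=m+O(1)$. Stirling's formula gives $b_m=(2\pi m)^{-1/2}(1+O(1/m))$.
\end{proof}

\section{Asymptotics in random order}

Suppose now that the observations arrive in uniformly random order. Let $V^{\rm rank}_{m,n}$ be the optimal winning probability when only the relative ranks
\[
r_i=\#\{j\le i:X_j\ge X_i\}
\]
are seen. This is the secretary problem for the $m$th best candidate. Let $V^{\rm iid}_{m,n}$ be $V_m(X)$ for i.i.d.\ uniform variables on $(0,1)$. Clearly $V^{\rm rank}_{m,n}\le V^{\rm iid}_{m,n}$. We realise both problems on the same i.i.d.\ uniform sequence.

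Let $\varphi_s$ be the centred normal density with variance $s$. For $s>0$ and $u\ge0$, define
\[
\Psi(s,u)=\int_{\mathbb R}(\varphi_s(x)-u)^+\,dx.
\]
This function is continuous, takes values in $[0,1]$, and is nonincreasing in $u$. Consider
\begin{equation}\label{ode}
U'(s)=\Psi(s,U(s))\quad(s>0),\qquad U(0)=0,
\end{equation}
with $U$ continuous at $0$. Monotonicity in $u$ gives uniqueness, and the proof of Theorem \ref{random} gives existence. The solution is nondecreasing and positive for $s>0$. Also, $\Psi(s,u)=0$ once $2\pi su^2\ge1$. Hence $U$ is eventually equal to a positive constant, which we call $\gamma$.

The relative ranks are independent, with $r_i$ uniform on $\{1,\ldots,i\}$, and $R_i$ is a function of $r_i,\ldots,r_n$. The payoff in the relative-rank problem is therefore $G_i=g_i(r_i)$, where Bayes' formula gives
\[
g_i(r)=\Pp(R_i=m\mid r_i=r)=\frac in\,\Pp(H_i=m-r).
\]
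Here $H_i$ is hypergeometric: it counts the marked objects among $n-i$ drawn without replacement from $n-1$ objects, of which $m-1$ are marked. Every hypergeometric law is that of a sum of independent Bernoulli variables \cite{VM,Pitman}, so Lemma \ref{local} applies to $H_i$.

The optimal values after passing time $i$ obey the classical recursion
\begin{equation}\label{recursion}
W_n=0,\qquad W_{i-1}=W_i+\E A_i,\qquad A_i=(G_i-W_i)^+,
\end{equation}
and $V^{\rm rank}_{m,n}=W_0$. Passing from such a recursion to a differential equation is a familiar method for a fixed reward \cite{Mucci}. Here the reward moves with $m$, and the appropriate scaling is
\[
\delta=v^{-1/3},\qquad s_i=\frac{n-i}{\delta n}.
\]
Note that $\delta\to0$ and $\delta n\to\infty$. In the next lemma, part (i) identifies the limit of the recursion. Parts (ii) and (iii) show that the numerical values add little information about the present payoff or the next relative rank. We write $\sd$ for standard deviation.

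\begin{lemma}\label{limits}
Let $v\to\infty$, and let $i$ vary so that $s_i\to s\in(0,\infty)$. Then
\begin{itemize}
\item[\rm(i)] $\sum_r(g_i(r)-\delta u)^+\to\Psi(s,u)$, uniformly in $u\ge0$;
\item[\rm(ii)] $n\,\E|Z_i-G_i|\to0$;
\item[\rm(iii)] $n\sd\big(\E[A_i\mid\F_{i-1}]\big)\to0$.
\end{itemize}
Moreover, each of the three left sides is at most $2$ for every $i\ge n/2$.
\end{lemma}

\begin{proof}
We have $i/n\to1$ and
\[
\E H_i=\frac{(n-i)(m-1)}{n-1},\qquad
\Var H_i=\frac{(n-i)(i-1)(m-1)(n-m)}{(n-1)^2(n-2)}\sim s\delta^{-2}.
\]

(i) The probability density $f_i(x)=\delta^{-1}\Pp(H_i=\lfloor\E H_i+x/\delta\rfloor)$ tends pointwise to $\varphi_s$ by Lemma \ref{local}. By Scheff\'e's lemma it converges in $L^1$. The sum in (i) equals $\int(\frac inf_i-u)^+dx$, so it converges uniformly in $u$. It is always at most $1$.

(ii) Let $T_i=1-X_i$, and let $\beta_{a,b}$ denote the beta density. Given $\F_i$, the variable $R_i-r_i$ is binomial with parameters $n-i$ and $T_i$. Hence $Z_i$ depends only on $(r_i,T_i)$.

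Given $r_i=r$, the density of $T_i$ is $\beta_{r,i+1-r}$. Given also $R_i=m$, it is $\beta_{m,n+1-m}$, because order statistics are independent of ranks. By Bayes' formula,
\[
Z_i=g_i(r_i)\,\frac{\beta_{m,n+1-m}(T_i)}{\beta_{r_i,i+1-r_i}(T_i)}.
\]
It follows that
\[
n\,\E|Z_i-G_i|=\E\,\big\|\beta_{m,n+1-m}-\beta_{m-H_i,\,i+1-m+H_i}\big\|_1\le2.
\]
Markov's inequality, applied to $H_i$ and $n-i-H_i$, shows that the ratios of corresponding parameters tend to one in probability. Both beta laws thus have standard deviation $(1+o_{\Pp}(1))\sqrt v/n$. Their means differ by
\[
\frac1{i+1}\Big|H_i-\frac{m(n-i)}{n+1}\Big|=O_{\Pp}(v^{1/3}/n)=o_{\Pp}(\sqrt v/n).
\]
When both parameters tend to infinity, a standardised beta density converges in $L^1$ to the standard normal density, by Stirling's formula and Scheff\'e's lemma. So the norm above tends to zero in probability, and (ii) follows by bounded convergence.

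(iii) Let $D_1,\ldots,D_i$ be the spacings of $T_1,\ldots,T_{i-1}$ in $[0,1]$. Then $\E[A_i\mid\F_{i-1}]=\sum_rD_ra(r)$, where $a(r)=(g_i(r)-W_i)^+\le g_i(r)$. The spacings are uniform on the simplex, so
\[
\Var\sum_rD_ra(r)=\frac1{i+1}\bigg(\frac1i\sum_ra(r)^2-\Big(\frac1i\sum_ra(r)\Big)^2\bigg)\le\frac{\max_rg_i(r)}{i^2}.
\]
The maximum is at most $1$, and it tends to zero by Lemma \ref{local}.
\end{proof}

\begin{thm}[Cube-Root Law]\label{random}
As $v\to\infty$,
\[
V^{\rm rank}_{m,n}\sim V^{\rm iid}_{m,n}\sim\gamma\,v^{-1/3}.
\]
\end{thm}

\begin{proof}
Interpolate the points $(s_i,W_i/\delta)$ linearly. By \eqref{recursion}, the slope between $s_i$ and $s_{i-1}$ is
\[
\frac ni\sum_r(g_i(r)-W_i)^+\in[0,1].
\]
The interpolants start at zero and are uniformly Lipschitz, so they are relatively compact on bounded intervals. By Lemma \ref{limits}(i) and bounded convergence, every subsequential limit satisfies $U(s)=\int_0^s\Psi(t,U(t))\,dt$. Uniqueness now gives
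\begin{equation}\label{convergence}
W_i=\delta\big(U(s_i)+o(1)\big)\qquad\text{uniformly for bounded }s_i.
\end{equation}

Fix $S$ so large that $U(S)=\gamma$ and $\sqrt{2/S}<\gamma$. Put $i_0=n-\lceil S\delta n\rceil$. Then
\[
V^{\rm rank}_{m,n}\ge W_{i_0}=(\gamma+o(1))\delta.
\]
It remains to show that every rule $\tau$ that sees the values wins with probability at most $W_{i_0}+o(\delta)$. We may assume that $\tau\le n$.

\smallskip\noindent\emph{Early stopping.} The target has $T_i$ distributed with density $\beta_{m,n+1-m}$. This law has variance at most $v/n^2$, and its mean $\theta$ satisfies $\theta(1-\theta)=v/(n+1)$. By Chebyshev's inequality, the target has $T_i(1-T_i)<v/(2n)$ with probability $O(1/v)$.

If $i\le i_0$ and $T_i(1-T_i)\ge v/(2n)$, the conditional variance of $R_i$ is at least $S\delta^{-2}/2$. Lemma \ref{local} then gives $Z_i\le\delta\sqrt{2/S}\le W_{i_0}$ for large $v$. Therefore
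\begin{equation}\label{early}
\Pp(R_\tau=m,\ \tau\le i_0)\le W_{i_0}\Pp(\tau\le i_0)+O(1/v).
\end{equation}

\smallskip\noindent\emph{Late stopping.} On $\{\tau>i_0\}$, recursion \eqref{recursion} and $A_i\ge0$ give
\[
G_\tau\le W_\tau+A_\tau\le W_{i_0}+\sum_{i_0<i\le\tau}(A_i-\E A_i).
\]
The event $\{\tau\ge i\}$ is decided before $X_i$ is observed. Taking expectations, we obtain
\begin{equation}\label{late}
\Pp(R_\tau=m,\ \tau>i_0)\le W_{i_0}\Pp(\tau>i_0)+\sum_{i>i_0}\Big(\E|Z_i-G_i|+\sd\big(\E[A_i\mid\F_{i-1}]\big)\Big).
\end{equation}
The sum has $O(\delta n)$ terms. By Lemma \ref{limits}, each is at most $4/n$, and they are uniformly $o(1/n)$ on $\varepsilon\le s_i\le S$ for every fixed $\varepsilon>0$. Hence the sum is $o(\delta)$. Adding \eqref{early} and \eqref{late} proves the required bound, with an error that does not depend on $\tau$.
\end{proof}

\begin{cor}
Suppose that independent variables with known continuous distributions are presented in uniformly random order, or in an order chosen by the observer. In either model, the worst-case optimal probability of selecting the $m$th largest is $(\gamma+o(1))v^{-1/3}$ as $v\to\infty$.
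\end{cor}

\begin{proof}
Using a uniformly random order and only relative ranks guarantees $V^{\rm rank}_{m,n}$. For i.i.d.\ variables the order is irrelevant, and the value is $V^{\rm iid}_{m,n}$.
\end{proof}

\begin{cor}
In the secretary problem with relative ranks,
\[
\lim_{n\to\infty}V^{\rm rank}_{m,n}\sim\gamma\,m^{-1/3}\qquad\text{as }m\to\infty.
\]
The optimal probability of selecting the median of an odd number $n$ of candidates is asymptotic to $4^{1/3}\gamma\,n^{-1/3}$.
\end{cor}

\begin{proof}
The limit exists because $V^{\rm rank}_{m,n}$ is nonincreasing in $n$ \cite{LHY}. Both claims follow from Theorem \ref{random}, since $v\to m$ as $n\to\infty$, and $v=(n+1)/4$ for the median.
\end{proof}

\section{Numerical results}

The figures in this section are illustrations and are not used in any proof. Evaluating the integral that defines $\Psi$ gives
\[
\Psi(s,u)=\Pp\big(\chi_3^2\le-\log(2\pi su^2)\big),
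\]
where $\chi^2_3$ is chi-squared with three degrees of freedom. Numerical integration of \eqref{ode} yields Table 1. The solution becomes constant near $s=1.23$, with $\gamma\approx0.36$. By \eqref{convergence}, nothing is lost to first order by rejecting all but roughly the last $1.23\,nv^{-1/3}$ candidates.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$s$ & 0.04 & 0.16 & 0.36 & 0.64 & 1.00 & 1.23\\
\midrule
$U(s)$ & 0.039 & 0.140 & 0.253 & 0.329 & 0.357 & 0.360\\
\bottomrule
\end{tabular}
\caption{Approximate solution of \eqref{ode}.}
\end{table}

Table 2 concerns the median. It compares the optimal relative-rank values computed in \cite{GMZ}, rounded here, with the cube-root law. The last column is the leading term of the worst case in a fixed order, from Theorem \ref{main}.

\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\toprule
$n$ & $V^{\rm rank}_{(n+1)/2,\,n}$ & $4^{1/3}\gamma\,n^{-1/3}$ & $\sqrt{2/(\pi n)}$\\
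\midrule
101 & 0.115 & 0.123 & 0.079\\
1001 & 0.0550 & 0.0571 & 0.0252\\
10001 & 0.0260 & 0.0265 & 0.0080\\
50001 & 0.0153 & 0.0155 & 0.0036\\
\bottomrule
\end{tabular}
\caption{Probabilities of selecting the median.}
\end{table}

Our results do not determine $c_m$ exactly for any fixed $m\ge2$. The first open case is $c_2$, which Theorem \ref{strict} shows to be smaller than $2e^{-2}$.

\end{document}
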